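# A Short Proof of Consistent Model Selection in Factor Models with Structural Instabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng, Liao, and Schorfheide (2016) use an adaptive group LASSO to estimate the numbers of pre- and post-break factors, and to detect changes in loadings, when the break date is unknown. This paper gives a short proof of their consistency theorem. The criterion splits into problems in two vectors, whose first-order conditions, together with Weyl's inequalities, decide which columns vanish. No asymptotic theory for estimated factors is needed. We use a subset of the original assumptions and three conditions that the original proof leaves implicit: a sign normalization, a break date in the interior of the search interval, and no eigenvalue tie at a loading vector common to both regimes. Examples show that the theorem is false if either of the last two is dropped. The same lemmas give the theorems for a known break date and for break date estimation.

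JEL Classification: C13, C33, C52

Keywords: Group LASSO, Latent Factor Model, Matrix Perturbation, Model Selection, Structural Break

## 1 Introduction

In a large panel, a neglected break in the factor loadings looks like an increase in the number of factors. This makes factors hard to count when the break date is unknown. Cheng, Liao, and Schorfheide (2016), henceforth CLS, address the problem with a group LASSO whose adaptive penalty is averaged over candidate dates. Their main result, Theorem 3, states that it recovers the numbers of pre- and post-break factors and the presence of a break with probability approaching one (w.p.a.1). All references to their results follow the version of November 2015.

The original proof has several layers. It imports the convergence rate of the estimated factors from Bai and Ng (2002) and adapts Bai and Ng (2013) to find the limit of a rotation matrix. It then derives a rate for the penalized estimator and uses that rate to bound the score. A seven-step argument extends these calculations to unknown dates.

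The contribution of this paper is a proof that needs none of these intermediate results. It rests on two observations. First, the criterion is exactly a sum of problems in two vectors, whose data are scaled eigenvectors of the two subsample second-moment matrices. Second, after rescaling, the penalty on a redundant column tends to infinity while those data stay bounded. Such a column therefore vanishes at every candidate date, however poorly the model fits there. The conclusion is also somewhat stronger than the original: the correct model is selected at all candidate dates simultaneously.

We keep the estimator and tuning parameters of CLS and do not restrict the relative size of $N$ and $T$. Their statement does need a correction. Besides a sign normalization, their proof uses an interior break date and distinct eigenvalues at misspecified dates. We make the first two conditions explicit. We require the third only for a loading vector that survives the break unchanged. Appendix C shows that neither the interior date nor this remaining eigenvalue condition can be omitted.

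The tools come from earlier work. The penalty builds on Zou (2006) and Yuan and Lin (2006), and the latter show that an orthonormal design reduces the group LASSO to thresholding. Bai and Ng (2017) study singular value thresholding in stable factor models, and Bai and Ng (2020) simplify the theory of principal components. The perturbation argument in Lemma 2 is standard; see Davis and Kahan (1970) and, for factor models, Fan, Liao, and Mincheva (2013) and Barigozzi (2026). Baltagi, Kao, and Wang (2017) and Duan, Bai, and Han (2023) treat breaks with other estimators.

For the present estimator we know of no proof other than that of CLS. They also use first-order conditions, and they note that orthogonality permits column-by-column arguments. We retain three of their devices: bounding the averaged penalty using dates on one side of the break, comparing the Procrustes rotation with the identity, and expressing the break date criterion through eigenvalues.

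Section 2 sets out the model and Section 3 the estimator. Section 4 states the theorems, and Section 5 concludes. The Appendix contains the proofs and the counterexamples.

## 2 A Factor Model with Structural Break

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\rho_\ell(\cdot)$ for the $\ell$-th largest eigenvalue. The letter $c$ denotes positive constants, and $\delta=\max(N^{-1/2},T^{-1/2})$. Limits are taken as $N,T\to\infty$.

The *principal columns* of a positive semidefinite matrix $S$ are orthogonal vectors $z_\ell$ with $S=\sum_\ell z_\ell z_\ell'$ and $\|z_\ell\|^2=\rho_\ell(S)$. Along a sequence of matrices, $\rho_\ell$ is *isolated* if it stays bounded away from zero and from every $\rho_j$ with $j\ne\ell$.

### 2.1 The Data Generating Process

The observations $X_t\in\mathbb R^N$ satisfy

$$X_t=\Lambda^0F_t^0+e_t\quad(t\le T_0),\qquad X_t=\Psi^0\overline F_t^0+e_t\quad(T_0<t\le T).$$

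The numbers of factors, $r_a$ before the break and $r_b\ge r_a$ after it, are fixed. The date $\pi_0=T_0/T$ lies in a fixed interval $\Pi=[\underline\pi,\overline\pi]\subset(0,1)$.

**Assumption A.** For positive definite $\Sigma_F$ and $\Sigma_{\overline F}$, uniformly over $\pi\in\Pi$,

$$\frac1T\sum_{t\le\lfloor T\pi\rfloor}F_t^0F_t^{0\prime}=\pi\Sigma_F+O_p(T^{-1/2})\quad\text{for }\pi\le\pi_0,$$

$$\frac1T\sum_{t>\lfloor T\pi\rfloor}\overline F_t^0\overline F_t^{0\prime}=(1-\pi)\Sigma_{\overline F}+O_p(T^{-1/2})\quad\text{for }\pi\ge\pi_0.$$

**Assumption B.** $N^{-1}(\Lambda^0,\Psi^0)'(\Lambda^0,\Psi^0)$ converges to a matrix $\Sigma^+$ with positive definite diagonal blocks $\Sigma_\Lambda$ and $\Sigma_\Psi$. Neither $\Sigma_\Lambda\Sigma_F$ nor $\Sigma_\Psi\Sigma_{\overline F}$ has a repeated eigenvalue.

**Assumption C.** The matrix $e=(e_1,\dots,e_T)'$ satisfies $\|e\|=O_p(\delta\sqrt{NT})$.

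These follow from Assumptions A\*, B, and C(vi) of CLS. We do not use their moment conditions or their Assumption D.

### 2.2 Identification of a Structural Change and its Date

Define

$$A=N^{-1}\Lambda^0\Sigma_F\Lambda^{0\prime},\qquad B=N^{-1}\Psi^0\Sigma_{\overline F}\Psi^{0\prime}.$$

Their principal columns $\lambda_\ell$ and $\psi_\ell$ are the normalized loadings of CLS divided by $\sqrt N$. The leading eigenvalues of $A$, $B$, and $A+B$ converge to those of $\Sigma_\Lambda\Sigma_F$, $\Sigma_\Psi\Sigma_{\overline F}$, and $\Sigma^+\operatorname{diag}(\Sigma_F,\Sigma_{\overline F})$, respectively. In particular, the nonzero eigenvalues of $A$ and of $B$ are isolated.

As in CLS, a change in the factor covariance counts as a change in the normalized loadings. There is thus *no break* if $A=B$, a *type-1 break* if $A\ne B$ and $r_a=r_b$, and a *type-2 break* if $r_b>r_a$. The true model is $\mathcal M_0=(\mathcal B_0,r_a,r_b)$, where $\mathcal B_0\in\{0,1\}$ indicates a break.

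**Assumption ID.** Under a type-1 break, either $\operatorname{rank}\Sigma^+>r_a$, or $\rho_\ell(\Sigma_\Lambda\Sigma_F)\ne\rho_\ell(\Sigma_\Psi\Sigma_{\overline F})$ for some $\ell$.

**Assumption ID\*.** $\operatorname{rank}\Sigma^+>r_b$.

Splitting the sample at $\pi$ mixes the two regimes. The subsamples correspond to the convex combinations

$$A(\pi)=\frac{\min(\pi,\pi_0)A+(\pi-\pi_0)_+B}{\pi},\qquad B(\pi)=\frac{(\pi_0-\pi)_+A+(1-\max(\pi,\pi_0))B}{1-\pi},$$

which satisfy

$$B(\pi)-A(\pi)=\min\Big(\frac{\pi_0}{\pi},\frac{1-\pi_0}{1-\pi}\Big)(B-A).\tag{2.1}$$

Their principal columns are $\lambda_\ell(\pi)$ and $\psi_\ell(\pi)$. Let the matrix $\psi(\pi)$ collect the first $r_b$ of the $\psi_\ell(\pi)$ if $\pi\ge\pi_0$, and the first $r_a+r_b$ otherwise. Then $\psi(\pi)\psi(\pi)'=B(\pi)$.

## 3 Shrinkage Estimation

This section restates the estimator of CLS, with loadings divided by $\sqrt N$ and tuning parameters multiplied by $\sqrt N/2$.

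### 3.1 Estimation Objective Function

Fix $k\ge r_a+r_b$. For a date $\pi\in\Pi$, which we often suppress, let $T_a=\lfloor T\pi\rfloor$, $T_b=T-T_a$, $p=T_a/T$, and $q=T_b/T$. For $j\in\{a,b\}$, let $X_j$ be the $T_j\times N$ subsample. Let $\widetilde F_j$ contain the $k$ leading eigenvectors of $X_jX_j'$, scaled so that $\widetilde F_j'\widetilde F_j=T_jI_k$.

Given penalties $u_\ell,v_\ell\in[0,\infty]$, the estimator minimizes

$$\frac{\|X_a-\widetilde F_a\Lambda'\|_F^2+\|X_b-\widetilde F_b(\Lambda+\Gamma)'\|_F^2}{NT}+\frac2{\sqrt N}\sum_{\ell=1}^k\big(u_\ell\|\Lambda_\ell\|+v_\ell\|\Gamma_\ell\|\big)\tag{3.1}$$

over $N\times k$ matrices $\Lambda$ and $\Gamma$. An infinite penalty constrains its column to zero. Write $x_\ell=\widehat\Lambda_\ell/\sqrt N$ and $y_\ell=\widehat\Gamma_\ell/\sqrt N$.

The model selected at $\pi$ is $\widehat{\mathcal M}(\pi)=(\widehat{\mathcal B},\widehat r_a,\widehat r_b)$. Here $\widehat{\mathcal B}$ indicates that some $y_\ell\ne0$, $\widehat r_a$ is the last index with $x_\ell\neq0$, and $\widehat r_b$ is the last index with $(x_\ell,y_\ell)\ne0$.

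Let $a_\ell$ and $b_\ell$ be the columns of the scaled least squares loadings $X_a'\widetilde F_a/(T_a\sqrt N)$ and $X_b'\widetilde F_b/(T_b\sqrt N)$. By the singular value decomposition, they are the principal columns of

$$S_a=X_a'X_a/(NT_a)\qquad\text{and}\qquad S_b=X_b'X_b/(NT_b).$$

By Pythagoras' theorem, (3.1) equals a constant plus

$$\sum_{\ell=1}^k\Big[p\|x_\ell-a_\ell\|^2+q\|x_\ell+y_\ell-b_\ell\|^2+2u_\ell\|x_\ell\|+2v_\ell\|y_\ell\|\Big].\tag{3.2}$$

Each pair $(x_\ell,y_\ell)$ therefore solves its own problem.

### 3.2 Penalty Weights (Known Break Date)

Take $\pi=\pi_0$ and write $d_\ell=b_\ell-a_\ell$. Let $\widetilde a_\ell$ and $\widetilde d_\ell$ be preliminary estimates of $\lambda_\ell$ and $\psi_\ell-\lambda_\ell$, with any zero estimate replaced by $a_\ell$ or $d_\ell$. For tuning parameters $\alpha$ and $\beta$, set

$$u_\ell=\alpha\|\widetilde a_\ell\|^{-4},\qquad v_\ell=\beta\|\widetilde d_\ell\|^{-4}.$$

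### 3.3 Two-Step Estimation (Unknown Break Date)

With $\xi$ uniform on $\Pi$, the penalties are

$$u_\ell=\mathbb E_\xi\big[\alpha(\xi)\|a_\ell(\xi)\|^{-4}\big],\qquad v_\ell=\mathbb E_\xi\big[\beta(\xi)m_\ell(\xi)^{-4}\big].\tag{3.3}$$

Here $2\alpha(\pi)=\kappa_1(\pi)\min(N,T_a)^{-3/2}$ and $2\beta(\pi)=\kappa_2(\pi)\min(N,T_b)^{-3/2}$, with $\kappa_1$ and $\kappa_2$ in a fixed compact subset of $(0,\infty)$. Thus $\alpha$ and $\beta$ are of exact order $\delta^3$.

In each step, $\widehat{\mathcal M}^*=(\widehat{\mathcal B}^*,\widehat r_a^*,\widehat r_b^*)$ is obtained by maximizing $\widehat{\mathcal B}$ and minimizing $\widehat r_a$ and $\widehat r_b$ over $\Pi$. The two steps differ only in $m_\ell$.

**Algorithm 1 (CLS)**

1. Compute $\widehat{\mathcal M}^*$ with $m_\ell=\min(\|b_\ell-a_\ell\|,\|b_\ell\|)$.
2. Let $\overline a=(a_1,\dots,a_{\widehat r_a^*})$ and $\overline b=(b_1,\dots,b_{\widehat r_b^*})$. If $\widehat r_a^*<\widehat r_b^*$, put $W=\overline b$. Otherwise put $W=\overline bVU'$, where $\overline a'\overline b=UDV'$ is a singular value decomposition. Treating missing columns as zero, set
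$$m_\ell=\min(\|W_\ell-\overline a_\ell\|,\|W_\ell\|)\quad\text{if }W_\ell\ne\overline a_\ell,$$
and keep the first-step value otherwise. Recompute $\widehat{\mathcal M}^*$.

The rotation is the Procrustes rotation of Schönemann (1966). Since $\overline a'W=UDU'$ and $\operatorname{tr}D\ge\operatorname{tr}(UDV')$, it satisfies

$$WW'=\overline b\,\overline b',\qquad W'\overline a=\overline a'W,\qquad\|W-\overline a\|_F\le\|\overline b-\overline a\|_F.\tag{3.4}$$

Every column of $W$ is at least as long as the last column of $\overline b$.

Finally, the break date estimator $\widehat\pi$ minimizes over $\Pi$ the mean squared residual

$$Q(\pi)=\frac{\|X_a\|_F^2+\|X_b\|_F^2}{NT}-p\sum_{\ell\le\widehat r_a^*}\rho_\ell(S_a)-q\sum_{\ell\le\widehat r_b^*}\rho_\ell(S_b).$$

## 4 Asymptotic Theory

### 4.1 Known Break Date

Call $x_\ell$ *relevant* if $\ell\le r_a$. Call $y_\ell$ *relevant* if there is a break and $\ell\le r_b$. The following are Assumptions P1, P2, and T of CLS.

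**Assumption P.** If $x_\ell$ is relevant, $\widetilde a_\ell$ and $a_\ell$ have length at least $c$ w.p.a.1. Otherwise both are $O_p(\delta)$. The same holds for $y_\ell$, $\widetilde d_\ell$, and $d_\ell$.

**Assumption T.** $\max(\alpha,\beta)=O(\delta)$ and $\min(\alpha,\beta)/\delta^5\to\infty$.

**Theorem 1 (CLS, Theorems 1 and 2).** *Let Assumptions A (at $\pi_0$ only), B, C, P, and T hold. Then w.p.a.1 the nonzero columns of the estimator in Section 3.2 are exactly the relevant ones, so $\widehat{\mathcal M}(\pi_0)=\mathcal M_0$. If the signs of $\lambda_\ell,\psi_\ell$ are matched to those of $a_\ell,b_\ell$, the relevant columns satisfy*

$$x_\ell=\lambda_\ell+O_p(\delta),\qquad y_\ell=\psi_\ell-\lambda_\ell+O_p(\delta).$$

### 4.2 Unknown Break Date

Under a type-1 break, let $\mathcal Z=\{\ell:\liminf\|\psi_\ell-\lambda_\ell\|>0\}$. Under a type-2 break, let $\mathcal Z=\{r_b\}$. CLS impose the following condition.

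**Assumption R\*.** For $\ell\in\mathcal Z$:

(i) under a type-1 break, $\|\psi(\pi)w-\lambda_\ell(\pi)\|\ge c$ for all $\pi\in\Pi$ and all unit vectors $w$;

(ii) under a type-2 break, $\|\psi_\ell(\pi)-\lambda_\ell(\pi)\|\ge c$ for all $\pi>\pi_0$ in $\Pi$.

We now state the conditions that are implicit in CLS. Their footnote 3 calls for a sign normalization without specifying one. We allow any rule that keeps corresponding columns from pointing in opposite directions.

**Normalization S.** For a fixed $\eta\in[0,1)$ and all $\ell$ and $\pi$, $a_\ell'b_\ell\ge-\eta\|a_\ell\|\|b_\ell\|$. The same holds for $\lambda_\ell(\pi)$ and $\psi_\ell(\pi)$.

This does not restrict the data generating process, because flipping signs always achieves $\eta=0$.

Call $\rho>0$ *shared* if, along some subsequence, there are unit vectors $z$ with $Az-\rho z\to0$ and $Bz-\rho z\to0$. This means that a normalized loading vector is asymptotically the same in both regimes, in length as well as direction.

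**Assumption G.** If there is a break:

(i) $\pi_0$ stays bounded away from the endpoints of $\Pi$;

(ii) for $\ell\in\mathcal Z$, $\rho_\ell(A(\pi))$ is isolated along any subsequence and dates for which it converges to a shared value.

CLS use part (i) in their (E.105) and (E.111). They use more than part (ii) when they apply, at every $\pi$, a columnwise convergence result that was derived for distinct eigenvalues. Part (ii) is vacuous if no value is shared, for instance if $\Sigma^+$ is nonsingular.

**Theorem 2 (CLS, Theorem 3).** *Let Assumptions A, B, C, ID, R\*, and G hold, with signs as in Normalization S. Then the estimator in Algorithm 1 satisfies*

$$\Pr\big(\widehat{\mathcal M}(\pi)=\mathcal M_0\text{ for all }\pi\in\Pi\big)\to1.$$

*In particular, $\Pr(\widehat{\mathcal M}^*=\mathcal M_0)\to1$.*

The proof does not rely on Theorem 1. It also shows that Assumption R\* is unnecessary when no value is shared.

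**Theorem 3 (CLS, Theorem 4).** *Under the conditions of Theorem 2 and Assumption ID\*, $\widehat\pi-\pi_0=O_p(\delta)$.*

## 5 Conclusion

The CLS estimator depends on the data through the principal columns of two matrices, and it treats these columns one pair at a time. Under the conditions of Theorem 2, bounds on the lengths of the columns and of their differences suffice for consistent model selection. Averaging the penalty over dates then makes the selected model correct at every candidate date. It also explains the two failures in Appendix C. The average can be too small when the break is at an endpoint, and too large when eigenvalues nearly tie at a single date.

# Appendix

## A Auxiliary Results

The only outside results used to prove the theorems are Weyl's inequalities (Bhatia, 1997, Chapter III). On symmetric matrices, $\rho_\ell$ is monotone in the semidefinite order and $|\rho_\ell(Y)-\rho_\ell(Z)|\le\|Y-Z\|$. Singular values satisfy $s_{i+j-1}(Y+Z)\le s_i(Y)+s_j(Z)$.

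**Lemma 1.** *Let $(x,y)$ minimize one summand of (3.2), with the index $\ell$ dropped.*

(a) *$p\|x-a\|\le u+v$ and $q\|x+y-b\|\le v$.*

(b) *$x=0$ if $u>\max(\|a\|,\|b\|)$, and $y=0$ if $v>\max(\|a\|,\|b\|)$.*

(c) *Under Normalization S, $x\ne0$ if $u<p\sqrt{1-\eta^2}\,\|a\|$.*

(d) *$x=0$ if $u>\|a\|+v$, and $y=0$ if $v>\|b-a\|+u$.*

**Proof.** Put $h=q(b-x-y)$ and $g=p(a-x)+h$. The first-order conditions are

$$\|g\|\le u,\qquad\|h\|\le v,\qquad g=\frac{ux}{\|x\|}\text{ if }x\ne0,\qquad h=\frac{vy}{\|y\|}\text{ if }y\ne0.$$

Part (a) follows at once.

For (b), Jensen's inequality and comparison of the objective with its value at $(0,0)$ give

$$\max(\|g\|^2,\|h\|^2)\le p\|x-a\|^2+q\|x+y-b\|^2\le p\|a\|^2+q\|b\|^2.$$

But $x\ne0$ requires $\|g\|=u$, and $y\ne0$ requires $\|h\|=v$.

For (c), suppose $x=0$. Then $qb=qy+h$, so the condition on $h$ gives $h=\theta b$ with $\theta\ge0$. Hence

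$$u^2\ge\|pa+\theta b\|^2\ge p^2\|a\|^2-2\eta p\theta\|a\|\|b\|+\theta^2\|b\|^2\ge(1-\eta^2)p^2\|a\|^2.$$

For (d), the definitions give $px+g=pa+h$ and $pqy+h=pq(b-a)+qg$. The first left side is longer than $u$ if $x\ne0$. The second is longer than $v$ if $y\ne0$. □

We next remove probability from the argument. Given $\varepsilon>0$, there is an event of probability at least $1-\varepsilon$, for large $N$ and $T$, on which the $O_p$ bounds in the assumptions hold with a fixed constant. Since $\varepsilon$ is arbitrary, it suffices to work on this event. Until the end of Appendix B, all statements hold for large $N$ and $T$, uniformly over the event and over the dates concerned.

**Lemma 2.** *Let Assumptions A, B, and C hold.*

(a) *$S_a=A(\pi)+O(\delta)$ and $S_b=B(\pi)+O(\delta)$. All $a_\ell$ and $b_\ell$ are bounded, with $\|a_\ell\|\ge c$ for $\ell\le r_a$ and $\|b_\ell\|\ge c$ for $\ell\le r_b$.*

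(b) *$a_\ell=O(\delta)$ if $\ell>r_a$ and $\pi\le\pi_0$, and $b_\ell=O(\delta)$ if $\ell>r_b$ and $\pi\ge\pi_0$. Without a break, both bounds hold at all dates.*

(c) *$a_\ell=\pm\lambda_\ell(\pi)+O(\delta)$ wherever $\rho_\ell(A(\pi))$ is isolated. Likewise, $b_\ell=\pm\psi_\ell(\pi)+O(\delta)$ wherever $\rho_\ell(B(\pi))$ is isolated.*

**Proof.** We treat the first subsample; the second is symmetric. Write $X_a/\sqrt{NT_a}=L+E$, where $L$ is the common component and $\|E\|=O(\delta)$.

(a) Sum separately over $t\le T_0$ and $t>T_0$, writing the sum over $T_0<t\le T_a$ as a difference of two sums in Assumption A. This gives $L'L=A(\pi)+O(\delta)$. So $L$ is bounded and $S_a=A(\pi)+O(\delta)$. The bounds on $\|a_\ell\|^2=\rho_\ell(S_a)$ follow from Weyl's inequalities and $A(\pi)\succeq\pi_0A$.

(b) Here $\operatorname{rank}L\le r_a$, so $\|a_\ell\|=s_\ell(L+E)\le\|E\|$.

(c) Let $\rho=\rho_\ell(A(\pi))$. By (a), $\|a_\ell\|^2=\rho+O(\delta)$ and $(A(\pi)-\rho I)a_\ell=O(\delta)$. Since $\rho$ is isolated, the component of $a_\ell$ orthogonal to $\lambda_\ell(\pi)$ is $O(\delta)$. The remaining component then has length $\sqrt\rho+O(\delta)$. □

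The last lemma shows that a changed column remains visible at every date.

**Lemma 3.** *Let the conditions of Theorem 2 hold, and suppose there is a break. Then $\mathcal Z$ is nonempty, and $\|b_\ell-a_\ell\|\ge c$ for all $\ell\in\mathcal Z$ and $\pi\in\Pi$. Under a type-1 break, also $\|W_\ell-a_\ell\|\ge c$, where $W$ is the rotated matrix formed from the first $r_a$ columns.*

**Proof.** Consider first a type-1 break. We have $\lambda_\ell=N^{-1/2}\Lambda^0\Sigma_F^{1/2}o_\ell$, where $o_\ell$ is the $\ell$-th unit eigenvector of $N^{-1}\Sigma_F^{1/2}\Lambda^{0\prime}\Lambda^0\Sigma_F^{1/2}$. By Assumption B, $o_\ell$ converges up to sign. The same representation holds for $\psi_\ell$, so $\min_\pm\|\psi_\ell\pm\lambda_\ell\|$ converges. If $\mathcal Z$ were empty, all these limits would vanish and $B-A\to0$. Then $A$ and $B$ would have the same limiting eigenvalues and $\rho_{r_a+1}(A+B)\to0$, contrary to Assumption ID.

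Now consider either type, and suppose a claimed bound fails. Write $z=a_\ell$, and let $\approx$ denote equality up to $o(1)$. Along some subsequence of samples and dates, $z\approx b_\ell$ or $z\approx W_\ell$, and $\|z\|^2\to\rho$. By Lemma 2(a), $\rho>0$.

Clearly $S_az\approx\rho z$. We claim that also $S_bz\approx\rho z$. This is immediate if $z\approx b_\ell$. If $z\approx W_\ell$, then (3.4) gives $W'z=\overline a'W_\ell\approx\overline a'z\approx\rho\iota_\ell$, where $\iota_\ell$ is the $\ell$-th coordinate vector. As $W_\ell$ lies in the span of $\overline b$,

$$S_bz\approx S_bW_\ell=WW'W_\ell\approx WW'z\approx\rho W_\ell\approx\rho z.$$

Lemma 2(a) and (2.1) now give $(B-A)z\approx0$, and hence $Az\approx Bz\approx\rho z$. So $\rho=\lim\rho_\ell(A(\pi))$ is shared. Assumption G(ii) and Lemma 2(c) yield $z\approx\pm\lambda_\ell(\pi)$.

Under a type-1 break, put $w=\psi(\pi)'\lambda_\ell(\pi)/\rho$. Since $B(\pi)\lambda_\ell(\pi)\approx\rho\lambda_\ell(\pi)$, we get $\psi(\pi)w\approx\lambda_\ell(\pi)$ and $\|w\|\to1$. This contradicts R\*(i).

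Under a type-2 break, Lemma 2(b) forces $\pi>\pi_0$. Then $B(\pi)=B$, and Lemma 2(c) gives $z\approx b_\ell\approx\pm\psi_\ell(\pi)$. Thus $\lambda_\ell(\pi)\approx\pm\psi_\ell(\pi)$. Normalization S excludes the minus sign, and R\*(ii) excludes the plus sign. □

## B Proof of Results in Section 4

**Proof of Theorem 1.** Intersect our event with the one on which the lower bounds in Assumption P hold. By Assumptions P and T, the penalty on a relevant column is $O(\delta)$. The penalty on an irrelevant column, divided by $\delta$, tends to infinity. Fix $\ell$ and drop the index. There are four cases.

- If neither column is relevant, then $a,b=O(\delta)$, and Lemma 1(b) gives $x=y=0$.
- If both are relevant, Lemma 1(a) gives $x=a+O(\delta)$ and $y=d+O(\delta)$.
- If only $y$ is relevant, Lemma 1(d) gives $x=0$. Then $y=b+O(\delta)=d+O(\delta)$ by Lemma 1(a).
- If only $x$ is relevant, Lemma 1(d) gives $y=0$. Then $x=a+qd-g=a+O(\delta)$, with $g$ as in the proof of Lemma 1.

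By Assumption P, the relevant columns are therefore nonzero. Their limits follow from Lemma 2(b) and (c). □

**Proof of Theorem 2.** *Penalties.* Recall that $\alpha$ and $\beta$ are of exact order $\delta^3$. Lemma 2(a) gives $u_\ell=O(\delta^3)$ for $\ell\le r_a$. By Assumption G(i), each bound in Lemma 2(b) holds on a set of dates of length at least $c$. In the first step of Algorithm 1, therefore,

$$u_\ell\ge c\delta^3\delta^{-4}\to\infty\quad(\ell>r_a),\qquad v_\ell\ge c\delta^3\delta^{-4}\to\infty\quad(\ell>r_b).$$

Lemma 1(b) and (c) now show that, at every date,

$$x_\ell\ne0\iff\ell\le r_a,\qquad\text{and}\qquad y_\ell=0\text{ for }\ell>r_b.\tag{B.1}$$

This holds whatever the values of $v_1,\dots,v_{r_b}$.

*First step.* If $r_a=r_b$, (B.1) gives both numbers of factors. If $r_b>r_a$, Lemmas 2(a) and 3 give $m_{r_b}\ge c$, so $v_{r_b}\to0$. As $x_{r_b}=0$, Lemma 1(a) gives

$$y_{r_b}=b_{r_b}+o(1)\ne0.\tag{B.2}$$

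In either case the first step returns $r_a$ and $r_b$.

*Second step.* All $u_\ell$, and the $v_\ell$ with $\ell>r_b$, are unchanged, so (B.1) persists. It remains to examine $y_\ell$ for $\ell\le r_b$.

- Under a type-2 break, $m_{r_b}=\|b_{r_b}\|\ge c$, so (B.2) persists.
- Under a type-1 break, take $\ell\in\mathcal Z$. Lemma 3 and $\|W_\ell\|\ge\|b_{r_b}\|$ give $m_\ell\ge c$. Hence $u_\ell,v_\ell\to0$, and Lemmas 1(a) and 3 give $y_\ell=b_\ell-a_\ell+o(1)\ne0$.
- Without a break, $A(\pi)=B(\pi)=A$. Lemma 2(c) and Normalization S give $\|\overline b-\overline a\|_F=O(\delta)$. By (3.4), $m_\ell=O(\delta)$ for $\ell\le r_b$, whichever of its two definitions applies. So $v_\ell\to\infty$, and $y_\ell=0$ by Lemma 1(b).

In each case $\widehat{\mathcal M}(\pi)=\mathcal M_0$ at every date. □

**Proof of Theorem 3.** By the preceding proof, $\widehat r_a^*=r_a$ and $\widehat r_b^*=r_b$. The matrix $\pi A(\pi)+(1-\pi)B(\pi)$ does not depend on $\pi$. Lemma 2(a) therefore shows that $Q(\pi)$ equals a term free of $\pi$ plus $R(\pi)+O(\delta)$, where

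$$R(\pi)=\sum_{\ell>r_a}\rho_\ell\big(\pi A(\pi)\big)+\sum_{\ell>r_b}\rho_\ell\big((1-\pi)B(\pi)\big).$$

Since $R(\pi_0)=0$, we obtain $R(\widehat\pi)=O(\delta)$. One of the two matrices in $R(\pi)$ dominates $c|\pi-\pi_0|(A+B)$, and $\rho_{r_b+1}(A+B)\ge c$ by Assumption ID\*. Hence $R(\pi)\ge c|\pi-\pi_0|$, which gives the result. □

## C Assumption G Cannot Be Dropped

Both examples satisfy all hypotheses listed in Theorem 3 of CLS, and each violates one part of Assumption G. Let $N=T$ be a multiple of 8, $\pi_0=1/2$, and $\eta=0$. Define the orthonormal vectors

$$\mu=N^{-1/2}(1,1,\dots,1)',\qquad\nu=N^{-1/2}(1,-1,\dots,1,-1)'.$$

Before the break, $\Lambda^0=\sqrt N\mu$ and $F_t^0=1$. The errors are i.i.d. $N(0,\sigma^2)$ with $\sigma\le1$, so $\|e\|\le3\sigma\sqrt T$ w.p.a.1 (Geman, 1980).

**Example 1 (a break at an endpoint).** Let $\Pi=[1/2,3/4]$, $\Psi^0=\sqrt N\nu$, $\overline F_t^0=1$, and $\sigma=1$. This is a type-1 break with one factor. Assumption R\* holds because $\lambda_1(\pi)=\pm\sqrt{\pi_0/\pi}\,\mu$ is orthogonal to $\psi(\pi)=\pm\nu$.

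The common component of $X_a$ has rank at most two, and its second singular value is $\sqrt{N(T_a-T_0)}$. By the law of large numbers, the first four rows of $e$ have smallest singular value at least $\sqrt N/2$ w.p.a.1. Weyl's inequality thus gives, w.p.a.1 and at all dates,

$$\|a_2\|\ge\sqrt{\pi-\pi_0}-6\delta\qquad\text{and}\qquad\|a_2\|\ge\delta/2.$$

Hence $\|a_2\|^2\ge c(\delta^2+\pi-\pi_0)$. For constant $\kappa_1$ and an absolute constant $C$,

$$u_2\le C\kappa_1\delta^3\int_0^\infty(\delta^2+s)^{-2}\,ds=C\kappa_1\delta.$$

If $\kappa_1<1/(4C)$, Lemma 1(c) gives $x_2\ne0$ at every date in both steps. So $\widehat r_a^*\ge2>r_a$ w.p.a.1.

**Example 2 (a tie at a shared value).** Let $\Pi=[1/4,3/4]$, $\sigma=1/T$, and

$$\Psi^0=\sqrt N\big(\mu,\sqrt{3-1/N}\,\nu\big),\qquad\overline F_t^0=\big(1,\,(-1)^t(1+T^{-1/2})^{1/2}\big)'.$$

Then $r_a=1$, $r_b=2$, and $\Sigma_{\overline F}=I_2$. For $\pi>\pi_0$,

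$$A(\pi)=\mu\mu'+(1-\pi_0/\pi)(3-1/N)\nu\nu'.$$

The coefficient of $\nu\nu'$ is below one on $\Pi$. So $\lambda_2(\pi)$ is orthogonal to $\psi_2(\pi)=\pm\mu$, and Assumption R\* holds.

Consider the interval of dates, of length $1/T$, on which $T_a=3T/4-2$. There,

$$S_a=\mu\mu'+\big(1+T^{-1/2}+O(T^{-1})\big)\nu\nu'+O_p(T^{-3/2}),$$

$$S_b=\mu\mu'+\big(3+o(1)\big)\nu\nu'+O_p(T^{-3/2}).$$

The argument of Lemma 2(c), with a gap of order $T^{-1/2}$, shows that $a_2$ and $b_2$ both equal $\pm\mu+O_p(1/T)$. Their signs agree by Normalization S. So $m_2=O_p(1/T)$ on this interval, and $v_2\ge cT^{-5/2}m_2^{-4}\to\infty$ in probability.

Thus w.p.a.1 $y_2=0$ at every date. By (B.1), whose proof does not use G(ii), the first step returns one factor in each regime. The second step then keeps the penalties on all columns $\ell\ge2$. So $\widehat r_b^*=1<r_b$ w.p.a.1.
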